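# The minimal residual method applied to unregularized optimality systems: optimal rates and generic saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the minimal residual (MINRES) method computes when it is applied to the Karush–Kuhn–Tucker system of a linear ill posed problem with the Tikhonov term removed. We work in Hilbert spaces, with a well posed state equation, a known noise level $\delta$, a zero initial guess, and exact arithmetic. Stopped by a discrepancy principle that needs no state solves, MINRES converges as $\delta\to0$ to the control–state pair of minimal norm. Under Hölder source conditions formulated in the norm of such pairs, the rate is order optimal for all indices below an explicit number $\mu_*\in[3/2,2]$. Our main result is that this threshold is generically sharp, although conjugate gradients for the reduced equation has no threshold at all. For every nonzero solution and a Baire generic preconditioner of the multiplier block, no approximation of the solution triple from the Krylov spaces of the system has worst-case error $O(\delta^\kappa)$ with $\kappa>\kappa_*=2\mu_*/(2\mu_*+1)$. The exponent $\kappa_*$ always lies between $3/4$ and $4/5$. For the elliptic model problems of Nielsen and Mardal it equals $3/4$ with boundary observations and $7/9$ with distributed observations.

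**Key words.** PDE constrained optimization, KKT systems, MINRES, iterative regularization, saturation, all-at-once method

**AMS subject classifications.** 65J20, 65J22, 65F10, 65F08, 65N21

## 1. Introduction

An inverse problem governed by a PDE can be treated in reduced form, by eliminating the state, or all at once, by solving a Karush–Kuhn–Tucker (KKT) system for the control, the state, and a multiplier. In the second approach the PDE never has to be solved separately. Let

- $H_1$ be the space of controls,
- $H_2$ the space of states, and
- $H_3$ the space of observations.

Nielsen and Mardal [15] considered the problem

$$\min_{v\in H_1,\,u\in H_2}\ \tfrac12\|Tu-d\|^2+\tfrac12\alpha\|v\|^2\quad\text{subject to}\quad Au=-Bv, \tag{1.1}$$

whose optimality system is

$$\mathcal A_\alpha p=\begin{bmatrix}\alpha I&0&B^*\\0&T^*T&A^*\\B&A&0\end{bmatrix}\begin{bmatrix}v\\u\\w\end{bmatrix}=\begin{bmatrix}0\\T^*d\\0\end{bmatrix}. \tag{1.2}$$

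They showed that the negative eigenvalues stay away from zero, even for $\alpha=0$. In the severely ill posed case they bounded the number of MINRES iterations by $O([\ln\alpha^{-1}]^2)$. They also pointed out that (1.2) must usually be solved many times before a suitable $\alpha$ is found.

In their analysis $\mathcal A_0$ is only a comparison operator. We ask what happens if one runs MINRES on $\mathcal A_0$ itself, with data containing an error of size $\delta$, and stops early. Is this a regularization method, and is it as accurate as a Krylov method for the reduced equation? For a zero initial guess and under the assumptions of section 2, the answers are as follows.

(a) It is a regularization method for every attainable $d$, with a computable stopping rule. If the forward map has exponentially decaying singular values, the single run that is needed takes $O([\ln\delta^{-1}]^2)$ iterations.

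(b) It attains the optimal rate $\delta^{2\mu/(2\mu+1)}$ under a source condition of index $\mu$, provided that $\mu\le3/2$ or $\mu<\mu_*$. The number $\mu_*\in[3/2,2]$ measures how much of the smoothing in the forward map is due to $T$.

(c) Beyond $\mu_*$ it saturates. For each nonzero solution and a generic preconditioner of the third block, the worst-case error is not $O(\delta^\kappa)$ for any $\kappa>2\mu_*/(2\mu_*+1)$. No other Krylov method for $\mathcal A_0$ and no other stopping rule can remove this limit on the error in $(v,u,w)$.

The norm used in (a) and (b) is $(\|v\|^2+\|u\|^2)^{1/2}$. It determines both the source conditions and the solution that is selected when the control is not unique. The word "generic" in (c) is meant in the sense of Baire category and cannot be omitted. With exact Riesz maps as preconditioners, one of our examples does not saturate and another one does. We treat only deterministic noise and exact arithmetic.

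Let us compare these results with earlier work. For compact operators of infinite rank, Tikhonov regularization has worst-case error $o(\delta^{2/3})$ only if the solution is zero [5, 14]. Conjugate gradients on the normal equations (CGNE), stopped by the discrepancy principle, is order optimal for every $\mu>0$. This is due to Nemirovskii [13]; see also [4, 6]. The all-at-once iteration thus generically falls strictly between these two methods. Hanke [6] also treats minimal residual methods for semidefinite operators and the variant MR-II for indefinite ones, and the filtering effect of MINRES on matrices is studied in [7, 11]. If (1.2) is viewed as an unstructured equation with a perturbed right-hand side, however, one can only guarantee the rate $\delta^{\mu/(\mu+1)}$ for solutions in the range of $|\mathcal A_0|^\mu$. Moreover, that range still has to be related to the inverse problem.

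All-at-once regularization methods of Tikhonov, Newton, and Landweber type are analyzed in [2, 8, 9]. The rates in [8, section 2.2] concern the benchmark source condition, which corresponds to $\mu=1/2$. Convergence of one-shot iterations for discretized linear problems is proved in [1]. We know of no earlier regularization theory for MINRES on $\mathcal A_0$, and of no earlier saturation result caused by keeping the state equation as a constraint. Our use of the smallest positive zero of the residual polynomial is adapted from [6, 13], and the form of our converse theorem follows [14].

Section 2 lists the assumptions and section 3 defines the method. The spectral analysis is in section 4. Section 5 contains three examples, treated analytically, and section 6 contains the convergence theorems and their proofs.

## 2. Assumptions

All spaces are real Hilbert spaces and all operators are linear. We assume that

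- ($\mathcal A1$) $A:H_2\to H_2$ is bounded and has a bounded inverse,
- ($\mathcal A2$) $B:H_1\to H_2$ and $T:H_2\to H_3$ are bounded,
- ($\mathcal A3$) the range of $TA^{-1}B$ is not closed,
- ($\mathcal A4$) $d$ lies in this range, and we are given $\delta>0$ and $d^\delta$ with $\|d^\delta-d\|\le\delta$.

Assumption $\mathcal A3$ takes the place of the compactness of $\mathcal A_0$ assumed in [15], which $\mathcal A1$ excludes when $\dim H_2=\infty$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on upper bounds for $\|A\|$, $\|A^{-1}\|$, $\|B\|$, and $\|T\|$. Constants hidden in $O(\cdot)$ may depend on the whole problem, but not on $\delta$ or $d^\delta$.

For $x=(v,u)\in X=H_1\times H_2$ put

$$Nx=Bv+Au,\qquad Kx=Tu,\qquad Z=\ker N,$$

and let $P$ be the orthogonal projection onto $Z$. Since $NN^*\ge AA^*$, the operator $N^+=N^*(NN^*)^{-1}$ is bounded, $N^+N=I-P$, and $Z^\perp=\operatorname{ran}N^*$.

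The forward map is $F=K|_Z$, with adjoint $F^*=PK^*$. It is the map $v\mapsto-TA^{-1}Bv$ with an equivalent norm on $H_1$. Let $Q$ be the orthogonal projection onto $\overline{\operatorname{ran}F}$, and let $x^\dagger=(v^\dagger,u^\dagger)$ be the solution of $Fx=d$ of minimal norm. The source spaces are

$$Z_\mu=\operatorname{ran}M^\mu,\qquad M=F^*F,\quad\mu>0.$$

On $Z_\mu$ the optimal order of convergence is $\delta^{2\mu/(2\mu+1)}$ [4, Chapter 3].

We call $\nu>0$ *admissible* if $\operatorname{ran}(F^*T)\subset Z_\nu$, and define

$$\mu_*=1+\sup\{\nu:\nu\text{ admissible}\},\qquad\kappa_*=\frac{2\mu_*}{2\mu_*+1}. \tag{2.1}$$

The value $\nu=1/2$ is admissible because $\operatorname{ran}F^*=Z_{1/2}$. No $\nu>1$ is admissible. Indeed, $Z_1\subset\operatorname{ran}(F^*T)$, and by Appendix A the inclusion $Z_1\subset Z_\nu$ would bound $\|Mx\|$ by a multiple of $\|M^\nu x\|$. The positive spectrum of $M$ would then stay away from zero, contrary to $\mathcal A3$. Hence

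$$3/2\le\mu_*\le2,\qquad3/4\le\kappa_*\le4/5.$$

For $\nu>1/2$ we have $Z_\nu=F^*\operatorname{ran}(FF^*)^{\nu-1/2}$, and $F^*$ is injective on $\operatorname{ran}Q$. Therefore

$$F^*h\in Z_\nu\iff Qh\in\operatorname{ran}(FF^*)^{\nu-1/2}. \tag{2.2}$$

## 3. Optimality system and stopping rule

From now on $\mathcal A=\mathcal A_0$. With $p=(x,w)\in X\times H_2$ we write

$$\mathcal A=\begin{bmatrix}K^*K&N^*\\N&0\end{bmatrix},\qquad\mathcal Tp=Kx,\qquad b^\delta=\mathcal T^*d^\delta,\qquad p^\dagger=(x^\dagger,0).$$

If $\mathcal Ap=0$, then $Nx=0$, next $\|Kx\|^2=(\mathcal Ap,p)=0$, and finally $w=0$. Thus $\ker\mathcal A=\ker F\times\{0\}$. Both $p^\dagger$ and $b^\delta$ are orthogonal to this kernel, and $\mathcal Ap^\dagger=\mathcal T^*d$.

The MINRES iterate [16] $p_k=(v_k,u_k,w_k)$ is the unique element of

$$\mathcal K_k(b^\delta)=\operatorname{span}\{b^\delta,\mathcal Ab^\delta,\dots,\mathcal A^{k-1}b^\delta\}$$

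that minimizes the norm of $r_k=b^\delta-\mathcal Ap_k$, and $p_0=0$. We fix any $\tau>1$ and stop at the first index $k=k_*$ with

$$\|Tu_k-d^\delta\|+\|r_k\|\le\tau\delta. \tag{3.1}$$

Note that $u_k$ is a component of the iterate and need not solve the state equation.

The worst-case error of every Krylov method started from zero, with any stopping rule, is at least

$$\operatorname{err}(\delta)=\sup_{\|d^\delta-d\|\le\delta}\ \inf_{k}\ \operatorname{dist}\big(p^\dagger,\mathcal K_k(b^\delta)\big). \tag{3.2}$$

**Preconditioners.** As in [12, 15], the blocks of a block diagonal preconditioner correspond to inner products. We keep the first two blocks fixed and allow the third to vary. Let $\mathcal P$ be the set of bounded, self-adjoint, coercive operators $R$ on $H_2$, with the norm topology. It is an open subset of a Banach space, so the complement of a meager subset is dense.

Up to the substitution $w\mapsto R^{1/2}w$, using the preconditioner $\operatorname{diag}(I,I,R^{-1})$ amounts to the replacement

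$$(A,B)\ \longrightarrow\ (R^{-1/2}A,\,R^{-1/2}B). \tag{3.3}$$

This preserves the assumptions and leaves $Z$, $F$, $p^\dagger$, and $\mu_*$ unchanged. A statement "for $R$" refers to the system after this replacement.

## 4. Spectral properties

Let $E_t$ be the spectral projection of $\mathcal A$ for $\{0<|\lambda|\le t\}$, and put

$$J=\operatorname{sgn}\mathcal A,\qquad\mathcal X_\mu=\operatorname{ran}|\mathcal A|^\mu.$$

The accuracy of MINRES will turn out to be governed by the spaces $\mathcal X_\mu$. In this section we describe how the noise enters the small spectrum, and then compare $\mathcal X_\mu$ with $Z_\mu$.

### 4.1. Basic bounds

The third component of $\mathcal Ap$ is $Nx$, and the second is $T^*Tu+A^*w$. Furthermore, $\mathcal Tp-FPx=KN^+Nx$ and $(\mathcal Ap,p)=\|\mathcal Tp\|^2+2(Nx,w)$. These four identities give the following estimates.

**Lemma 4.1.** *For all $p=(x,w)$,*

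$$\|\mathcal Tp-FPx\|\le C\|Nx\|\le C\|\mathcal Ap\|,\qquad\|w\|\le C(\|\mathcal Ap\|+\|\mathcal Tp\|), \tag{4.1}$$

$$\big|\,\|\mathcal Tp\|^2-(\mathcal Ap,p)\big|\le C\|\mathcal Ap\|\,(\|\mathcal Ap\|+\|\mathcal Tp\|). \tag{4.2}$$

### 4.2. Negative spectrum

The gap in the next lemma is known for eigenvalues; see [17] and [15, Lemma 4.3].

**Lemma 4.2.** *There are constants $0<a<\ell$ such that $\operatorname{sp}(\mathcal A)\subset[-\ell,-a]\cup[0,\ell]$. Moreover,*

$$c\,\big\||\mathcal A|^{1/2}p\big\|\le\|\mathcal Tp\|+\|\mathcal Ap\|\le C\,\big\||\mathcal A|^{1/2}p\big\|. \tag{4.3}$$

*Proof.* Define $a>0$ by $a(\|T\|^2+a)=\|A^{-1}\|^{-2}$. For $0<s<a$ the Schur complement of $\mathcal A+sI$ satisfies

$$sI-N(K^*K+sI)^{-1}N^*\le\Big(s-\frac{\|A^{-1}\|^{-2}}{\|T\|^2+s}\Big)I<0,$$

so $\mathcal A+sI$ is invertible. Any $\ell>\max\{a,\|\mathcal A\|\}$ will do.

The right inequality in (4.3) follows from (4.2), Young's inequality, and $\|\mathcal Ap\|^2\le\ell(|\mathcal A|p,p)$. The left one follows from (4.2), because $|\lambda|\le\lambda+2\lambda^2/a$ on the spectrum. ∎

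### 4.3. Small positive spectrum

By (4.3) there is a unique bounded operator $W$ such that

$$\mathcal T=W|\mathcal A|^{1/2},\qquad W=0\ \text{ on }\ker\mathcal A,$$

and $\|W\|\le C$. In particular $b^\delta=|\mathcal A|^{1/2}W^*d^\delta$, so the noise is damped by half a power of $|\mathcal A|$. Near the origin of the spectrum, $W$ is almost an isometry.

**Lemma 4.3.** *For $0<t<a$ and $p\in\operatorname{ran}E_t$,*

$$\big|\,\|Wp\|^2-\|p\|^2\big|\le C\sqrt t\,\|p\|^2,\qquad\|(I-Q)Wp\|\le C\sqrt t\,\|p\|. \tag{4.4}$$

*Furthermore, $WJW^*=Q$ and $W^*d=J|\mathcal A|^{1/2}p^\dagger$.*

*Proof.* By density it suffices to consider $p=|\mathcal A|^{1/2}q$ with $q\in\operatorname{ran}E_t$. Then $Wp=\mathcal Tq$, $(\mathcal Aq,q)=\|p\|^2$, and $\|\mathcal Aq\|\le\sqrt t\|p\|$. The first estimate follows from (4.2) and (4.3). The second follows from (4.1) and $(I-Q)F=0$.

Suppose next that $\mathcal T^*h=\mathcal Aq$. The vectors $W^*h$ and $J|\mathcal A|^{1/2}q$ are orthogonal to $\ker\mathcal A$ and have the same image under $|\mathcal A|^{1/2}$. Hence

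$$W^*h=J|\mathcal A|^{1/2}q,\qquad WJW^*h=\mathcal Tq.$$

If $h=Fx$, we may take $q=(x,0)$. This gives $WJW^*h=h$, and for $x=x^\dagger$ it gives the formula for $W^*d$. If $h\perp\operatorname{ran}F$, then $K^*h=N^*w$ for some $w$, and $q=(0,w)$ gives $WJW^*h=0$. By continuity, $WJW^*=Q$. ∎

### 4.4. Source conditions

Define $\iota:Z\to X\times H_2$, $G:H_2\to Z$, and $\Pi:X\times H_2\to Z$ by

$$\iota x=(x,0),\qquad G=F^*KN^+,\qquad\Pi(x,w)=Px-Gw.$$

Then $\iota^*(x,w)=Px$, $\Pi^*x=(x,-G^*x)$, and $\Pi\iota=I$. Since $KN^*=TA^*$ and $A^*$ is onto,

$$\operatorname{ran}G=\operatorname{ran}(F^*T)\supset Z_1. \tag{4.5}$$

We compute $\Pi\mathcal A(x,w)=F^*Kx-F^*K(I-P)x=MPx$. This identity and its adjoint read

$$\Pi\mathcal A=M\iota^*,\qquad\mathcal A\Pi^*=\iota M. \tag{4.6}$$

Finally, given $w$, choose $w'$ with $N^*w'=-(I-P)K^*KN^+w$. Then

$$(Gw,w)=\mathcal A(N^+w,w')\in\mathcal X_1. \tag{4.7}$$

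**Lemma 4.4.** *If $\nu$ is admissible and $0<s\le1+\nu$, then $\iota Z_s\subset\mathcal X_s$ and $\Pi\mathcal X_s\subset Z_s$.*

*Proof.* For $s=1$ both inclusions follow from (4.6). Since $\nu\le1$, interpolation (Appendix A) gives them for $s=\nu$.

By admissibility, $Gw\in Z_\nu$ for all $w$. Hence (4.7) shows that $(0,w)=(Gw,w)-\iota Gw\in\mathcal X_\nu$, and so $\Pi^*Z_\nu\subset\mathcal X_\nu$. Likewise $\iota^*p=\Pi p+Gw$ shows that $\iota^*\mathcal X_\nu\subset Z_\nu$. A second application of (4.6) yields

$$\iota Z_{1+\nu}=\mathcal A\Pi^*Z_\nu\subset\mathcal X_{1+\nu},\qquad\Pi\mathcal X_{1+\nu}=M\iota^*\mathcal X_\nu\subset Z_{1+\nu}.$$

Interpolation gives all smaller $s$. ∎

For larger indices a further condition appears, and it involves the way in which the state equation is written.

**Lemma 4.5.** *Let $1<\mu\le5/2$ and $p^\dagger\in\mathcal X_\mu$. Then $x^\dagger=Mx_1$ for a unique $x_1\in Z$ orthogonal to $\ker F$, and*

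$$x_1+GG^*x_1\in Z_{\mu-1}. \tag{4.8}$$

*Proof.* We have $x^\dagger=\Pi p^\dagger\in Z_1$, which gives $x_1$. By (4.6), $p^\dagger=\mathcal A\Pi^*x_1$. Since $\Pi^*x_1\perp\ker\mathcal A$, it follows that $\Pi^*x_1\in\mathcal X_{\mu-1}$. Lemma 4.4 with $\nu=1/2$ gives $\Pi\Pi^*x_1\in Z_{\mu-1}$, which is (4.8). ∎

We can now locate the index at which the two scales separate.

**Theorem 4.6.**

(i) *Let $0<\mu\le3/2$ or $0<\mu<\mu_*$. For every $R\in\mathcal P$, we have $p^\dagger\in\mathcal X_\mu$ if and only if $x^\dagger\in Z_\mu$.*

(ii) *For every $x^\dagger\ne0$ there is a meager set $\mathcal M\subset\mathcal P$ such that, for $R\notin\mathcal M$, the vector $p^\dagger$ lies in no $\mathcal X_\mu$ with $\mu>\mu_*$.*

*Proof.* Part (i) follows from Lemma 4.4 and $\Pi\iota=I$.

In (ii), Lemma 4.5 allows us to take $\mathcal M=\emptyset$ if $x^\dagger\notin Z_1$. So let $x^\dagger=Mx_1$ with $x_1\perp\ker F$, and put $w_1=G^*x_1$. If $w_1$ were zero, (4.5) would give $x_1\perp Mx_1$, hence $Fx_1=0$ and $x^\dagger=0$. Thus $w_1\ne0$.

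Consider the linear space

$$Y=\bigcup_{\nu>\mu_*-1}Z_\nu=\bigcup_{n\ge1}Y_n,\qquad Y_n=\{M^{\mu_*-1+1/n}z:\|z\|\le n\}.$$

Each $Y_n$ is weakly compact and therefore closed. If $\operatorname{ran}G$ were contained in $Y$, then by Baire's theorem some $G^{-1}(Y_n)$ would have an interior point. The number $\mu_*-1+1/n$ would then be admissible, contradicting (2.1). Hence $G^{-1}(Y)$ is a proper subspace of $H_2$. A vector space is not the union of two proper subspaces, so there is an $f$ with

$$Gf\notin Y,\qquad(f,w_1)\ne0.$$

The replacement (3.3) turns $N^+$ into $N^+R^{1/2}$, and thus $GG^*$ into $GRG^*$. It does not change $x_1$ or $Y$. By Lemma 4.5 and $\mu_*\le2$, every $R$ for which $p^\dagger\in\mathcal X_\mu$ with some $\mu>\mu_*$ belongs to

$$\mathcal M=\{R\in\mathcal P:\ x_1+GRw_1\in Y\}.$$

This is a countable union of closed sets. Each half-line $\{R+\epsilon(\cdot,f)f:\epsilon\ge0\}$ meets $\mathcal M$ at most once, since two such points would give $Gf\in Y$. Thus $\mathcal M$ has empty interior and is meager. ∎

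*Remark.* The proof shows that an exceptional preconditioner ceases to be exceptional under an arbitrarily small perturbation of rank one. The number $3/2$ can be understood from a unit eigenvector $(x,w)$ of $\mathcal A$ with a small eigenvalue $\lambda$. By (4.6), $(M-\lambda)Px=-\lambda Gw$, and by (4.1) and (4.3), $\|w\|\le C\sqrt\lambda$. So $Px$ may have components of size $\lambda^{3/2}$ along the dominant singular vectors of $F$, and even very smooth solutions interact with the small spectrum of $\mathcal A$.

## 5. Examples

Every value $\mu_*\in[3/2,2]$ occurs. To see this, let $S$ be compact, positive, and injective on $\ell^2$, and take $A=I$, $T=S^\theta$, and $B=S^{1-\theta}$ with $0\le\theta\le1$. Then $\operatorname{ran}F=\operatorname{ran}S$, and (2.2) together with Appendix A gives $\mu_*=(3+\theta)/2$.

In the following examples $H_1=L^2(\Omega)$ and $H_2=H^1(\Omega)$ carry their standard inner products, and

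$$(Au,\phi)_{H^1}=\int_\Omega\gamma\nabla u\cdot\nabla\phi+u\phi.$$

The choice $R=I$ therefore corresponds to the exact Riesz map preconditioner of [15].

**Example 1 (boundary observations).** Consider Examples 1 and 2 of [15]. Here $\Omega$ is the unit square, the control acts in $D=(0.25,0.75)^2$, $T$ is the trace map into $L^2(\partial\Omega)$, and $\gamma$ is positive and real analytic.

The adjoint of $TA^{-1}B$ maps $h$ to $\mathbf 1_Dz$, where $z$ solves the homogeneous equation with conormal derivative $h$. Since $z$ is analytic in $\Omega$, this adjoint is injective, so $Q=I$. By interior regularity, $h\mapsto z|_D$ is bounded into every $H^m(D)$. The singular values of $F$ therefore decay faster than any power.

If some $\nu>1/2$ were admissible, then by (2.2) and Appendix A the operator $T$ would factor through $(FF^*)^{\nu-1/2}$. Its singular values would also decay faster than any power. But $\operatorname{ran}T\supset H^1(\partial\Omega)$, so the imbedding $H^1(\partial\Omega)\hookrightarrow L^2(\partial\Omega)$ factors through $T$, and this imbedding has singular values of order $1/j$. We conclude that

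$$\mu_*=3/2,\qquad\kappa_*=3/4.$$

**Example 2 (distributed observations).** In Example 3 of [15], $\gamma=1$, $T$ is the imbedding $H^1(\Omega)\hookrightarrow L^2(\Omega)$, and $B=T^*$. Let $L$ be the self-adjoint operator in $L^2(\Omega)$ defined by the above form. Then $\operatorname{ran}F=\operatorname{dom}L$, and (2.2) and Appendix A give

$$F^*h\in Z_\nu\iff h\in\operatorname{dom}L^{2\nu-1},\qquad1/2<\nu\le1. \tag{5.1}$$

Since $\operatorname{ran}T=\operatorname{dom}L^{1/2}$, we find

$$\mu_*=7/4,\qquad\kappa_*=7/9.$$

Here $R=I$ is exceptional. Let $s_j^{-2}$ be the eigenvalues of $L$. In the normalized eigenfunctions, $\mathcal A$ is the direct sum of the matrices

$$\begin{bmatrix}0&0&s_j\\0&s_j^2&1\\s_j&1&0\end{bmatrix}.$$

They are uniformly bounded and have determinant $-s_j^4$, so their eigenvalues have modulus at least $cs_j^4$. The corresponding eigenvalue of $M$ is $s_j^4/(1+s_j^2)$. Hence $\iota Z_\mu\subset\mathcal X_\mu$ for all $\mu>0$ when $R=I$.

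**Example 3 (a discontinuous coefficient).** Keep $T$ and $B$ as in Example 2, but let $\Omega=(0,1)$, with $\gamma=1$ on $(0,\frac12)$ and $\gamma=2$ on $(\frac12,1)$. Then $\operatorname{dom}L=\{u\in H^1:\gamma u'\in H_0^1\}$, and (5.1) still holds. We show that, *for $R=I$, there is a singular vector $x^\dagger$ of $F$ such that $p^\dagger\notin\mathcal X_\mu$ for all $\mu>15/8$.*

A pair $(v,u)\in Z$ equals $F^*h$ if and only if $(v,u)-K^*h\in\operatorname{ran}N^*$. This means that $v\in H^1$ and $u-T^*h=Av$, or

$$v\in H^1,\qquad\gamma v'-u'\in H_0^1,\qquad-(\gamma v'-u')'=u-v-h.$$

Since $v'=(\gamma v'-u')/\gamma+(\gamma u')/\gamma^2$, the jump of $v'$ at $\frac12$ is a bounded linear functional of $h\in L^2$.

This functional is not zero. Take $u(\xi)=\chi(\xi)(\xi-\frac12)^3/\gamma^2$, where $\chi\in C_c^\infty(0,1)$ equals one near $\frac12$, and take $v=-Lu$. The above conditions hold for some $h\in L^2$, and $v'=6/\gamma-u'$ near $\frac12$. The left singular vectors of $F$ are complete in $L^2$. Hence there is a right singular vector $x^\dagger$ for which $(v^\dagger)'$ has a jump.

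Suppose that $p^\dagger\in\mathcal X_\mu$ with $15/8<\mu\le2$. The vector $x_1$ of Lemma 4.5 is a multiple of $x^\dagger$ and lies in every $Z_s$. The first row of $\mathcal A\Pi^*x_1=p^\dagger$ gives $G^*x_1=-v^\dagger$. Thus (4.8) and (5.1) imply $KN^+v^\dagger\in\operatorname{dom}L^{2\mu-3}$. The same holds for $z=A^{-1}v^\dagger$, because $N^+v^\dagger-(0,z)\in Z$.

The map $z\mapsto\gamma z'$ is bounded from $\operatorname{dom}L^{1/2}$ to $L^2$ and from $\operatorname{dom}L$ to $H^1$. By interpolation $\gamma z'\in H^{4\mu-7}$, so $\gamma z'$ is continuous. On the other hand, $Az=v^\dagger$ implies $\gamma z'-(v^\dagger)'\in H^1$. Hence $(v^\dagger)'$ is continuous, a contradiction.

## 6. Convergence analysis

We first state the two theorems, then interpret them for the examples, and finally give the proofs.

**Theorem 6.1.** *Assume $\mathcal A1$–$\mathcal A4$, and let MINRES be started from zero and stopped by* (3.1) *with $\tau>1$.*

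(a) *For every $R\in\mathcal P$ the index $k_*$ is finite, and $p_{k_*}\to p^\dagger$ as $\delta\to0$, uniformly in $d^\delta$. If $F$ is compact with exponentially decaying singular values, then $k_*=O([\ln\delta^{-1}]^2)$.*

(b) *Let $x^\dagger\in Z_\mu$, where $0<\mu\le3/2$ or $0<\mu<\mu_*$. Then, for every $R\in\mathcal P$,*

$$\|p_{k_*}-p^\dagger\|=O\big(\delta^{2\mu/(2\mu+1)}\big),\qquad k_*=O\big(\delta^{-1/(2\mu+1)}\big).$$

(c) *Let $x^\dagger\ne0$. For all $R$ outside a meager subset of $\mathcal P$, which may depend on $x^\dagger$, and for all $\kappa>\kappa_*$,*

$$\limsup_{\delta\to0}\delta^{-\kappa}\operatorname{err}(\delta)=\infty,\qquad\limsup_{\delta\to0}\delta^{-\kappa}\sup_{\|d^\delta-d\|\le\delta}\|v_{k_*}-v^\dagger\|=\infty.$$

The second theorem shows that, for each individual solution, MINRES with the rule (3.1) attains every Hölder rate $\kappa<1$ that any Krylov method for the same system can attain.

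**Theorem 6.2.** *In the setting of Theorem 6.1, fix $R\in\mathcal P$ and $\mu>0$, and put $\kappa=2\mu/(2\mu+1)$. The following statements are equivalent, where the suprema are over $\|d^\delta-d\|\le\delta$:*

1. $\|E_tp^\dagger\|=O(t^\mu)$ *as $t\to0$;*
2. $\sup\|p_{k_*}-p^\dagger\|=O(\delta^\kappa)$;
3. $\sup\|v_{k_*}-v^\dagger\|=O(\delta^\kappa)$;
4. $\operatorname{err}(\delta)=O(\delta^\kappa)$.

*They hold if $p^\dagger\in\mathcal X_\mu$, and they imply $p^\dagger\in\mathcal X_s$ for all $0<s<\mu$.*

To interpret these results, let $x^\dagger$ be a singular vector of $F$. CGNE for $Fx=d^\delta$ then has error $O(\delta^\kappa)$ for every $\kappa<1$. In Example 1, MINRES has error $O(\delta^{3/4})$, and for generic $R$ this exponent is the best possible. In Example 2 the exponent is $7/9$ for generic $R$, while every $\kappa<1$ is attained for $R=I$. Example 3 shows that saturation does not require an unusual preconditioner. With exact Riesz maps and a single jump in the coefficient, there is a singular vector for which no exponent above $15/19$ is possible.

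The upper bounds rest on the following estimate. Its proof does not use $\mathcal A3$, so it also applies, with mesh independent constants, to uniformly stable discretizations.

**Proposition 6.3.** *Let $m\ge1$ be an integer. Let $\varphi:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $\varphi(t)/t^m$ nonincreasing and $\|E_tp^\dagger\|\le\varphi(t)$ for all $t>0$. Define $t_\delta$ by $\sqrt{t_\delta}\,\varphi(t_\delta)=\delta$. Then*

$$\|p_{k_*}-p^\dagger\|\le C\big(\varphi(t_\delta)+\delta\big),\qquad k_*\le C\big(1+t_\delta^{-1/2}\big).$$

*Here and in the proof, the constants may also depend on $m$ and $\tau$.*

### Proof of Proposition 6.3

Put $h=d^\delta-d$ and $y=W^*d^\delta$, so that $b^\delta=|\mathcal A|^{1/2}y$. Let $\sigma$ and $\omega$ be the spectral measures of $b^\delta$ and $y$. Neither has mass at zero, and $d\sigma=|\lambda|\,d\omega$.

**Step 1. Zeros of the residual polynomial.** Among the polynomials $\Phi$ of degree at most $k$ with $\Phi(0)=1$ that minimize $\|\Phi(\mathcal A)b^\delta\|$, let $\Phi_k$ have the least degree. With $\Phi_k(\lambda)=1-\lambda g_k(\lambda)$ we have $p_k=g_k(\mathcal A)b^\delta$ and $r_k=\Phi_k(\mathcal A)b^\delta$. Minimality gives

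$$\int\Phi_k(\lambda)\,\lambda\,\psi(\lambda)\,d\sigma=0\qquad\text{if }\deg\psi\le k-1.$$

Suppose that $\Phi_k=\chi\Psi$ with a positive quadratic $\chi$, $\chi(0)=1$. The choice $\psi=\lambda\Psi$ gives $\Psi(\mathcal A)b^\delta=0$, contradicting the minimal degree. So all zeros are real.

For a zero $\theta$, the choice $\psi=\Psi:=\Phi_k/(1-\lambda/\theta)$ gives

$$\int\Psi^2\,\lambda(\lambda-\theta)\,d\sigma=0. \tag{6.1}$$

If $-a<\theta<0$, then $\lambda(\lambda-\theta)>0$ $\sigma$-almost everywhere, and we reach the same contradiction. Thus all negative zeros are at most $-a$. For $\lambda\ge0$, the product of their factors $1-\lambda/\theta$ lies in $[1,e^{k\lambda/a}]$.

Let $\pi_k$ be the sum of the reciprocals of the positive zeros, counted with multiplicity.

**Step 2. The small spectrum is hardly amplified.** We claim that

$$\|E_t\Phi_k(\mathcal A)y\|\le e^{kt/a}\|E_ty\|,\qquad0<t<a. \tag{6.2}$$

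If $\Phi_k$ has no zero in $(0,t]$, then $0\le\Phi_k\le e^{kt/a}$ there, and (6.2) follows.

Otherwise let $\theta\le t$ be the smallest positive zero, and put $\xi=\lambda/\theta$. The integrand in (6.1) is nonnegative for $\lambda<0$, so

$$\int_{\xi>1}\Psi^2\xi^2(\xi-1)\,d\omega\le\int_{0<\xi\le1}\Psi^2\xi^2(1-\xi)\,d\omega.$$

Since $(\xi-1)^2\le\xi^2(\xi-1)$ for $\xi>1$, we obtain

$$\int_{\lambda>0}\Phi_k^2\,d\omega\le\int_{0<\xi\le1}\Psi^2\big[(1-\xi)^2+\xi^2(1-\xi)\big]\,d\omega.$$

The bracket is at most one, and $0\le\Psi\le e^{kt/a}$ on $(0,\theta]$. This proves (6.2).

**Step 3. The residual controls the stopping criterion.** Let $0<t<\min\{a,1\}$. By Lemma 4.3,

$$\mathcal Tp_k=WJ(I-\Phi_k(\mathcal A))y=Qd^\delta-WJ\Phi_k(\mathcal A)y.$$

Split the last term with $E_t$, and use (4.4), (6.2), and $\|(I-E_t)\Phi_k(\mathcal A)y\|\le\|r_k\|/\sqrt t$. This gives

$$\|Q(d^\delta-\mathcal Tp_k)\|\le(1+C\sqrt t)e^{kt/a}\|E_ty\|+C\|r_k\|/\sqrt t.$$

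Writing $y=W^*d+W^*Qh+W^*(I-Q)h$, we also get from Lemma 4.3 that

$$\|E_ty\|\le\sqrt t\,\varphi(t)+\|Qh\|+C\sqrt t\,\delta.$$

The third component of $r_k$ is $-N(v_k,u_k)$, so (4.1) yields

$$\|(I-Q)(d^\delta-\mathcal Tp_k)\|\le\|(I-Q)h\|+C\|r_k\|.$$

As $\|Qh\|^2+\|(I-Q)h\|^2\le\delta^2$, these three estimates combine to

$$\|Tu_k-d^\delta\|+\|r_k\|\le(1+C_0\sqrt t)\,e^{kt/a}\big(\delta+\sqrt t\,\varphi(t)\big)+C_0\frac{\|r_k\|}{\sqrt t}. \tag{6.3}$$

**Step 4. Two residual bounds.** Put $n=m+2$ and $\Lambda_s(\lambda)=\min\{1,(s/|\lambda|)^n\}$. We have $b^\delta=\mathcal Ap^\dagger+|\mathcal A|^{1/2}W^*h$. Splitting the first term over $|\lambda|\le s$ and the sets $2^js<|\lambda|\le2^{j+1}s$, we find for $0<s\le t_\delta$ that

$$\|\Lambda_s(\mathcal A)b^\delta\|\le s\varphi(s)+\sum_{j\ge0}s\,2^{-j(n-1)}2^{(j+1)m}\varphi(s)+C\sqrt s\,\delta\le C\sqrt s\,\delta. \tag{6.4}$$

We claim that there is a constant $C_1$ such that, for $0<s\le t_\delta$ and $k\ge1$,

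$$k\ge s^{-1/2}\ \Longrightarrow\ \|r_k\|\le C_1\sqrt s\,\delta, \tag{6.5}$$

$$\pi_k\ge\max\{1/s,\,2k/a\}\ \Longrightarrow\ \|r_{k-1}\|\le C_1\sqrt s\,\delta. \tag{6.6}$$

The first implication follows from (6.4) and the polynomial in Appendix B.

For the second, let $\theta$ be the smallest positive zero of $\Phi_k$, and let $\Psi$ be as in (6.1). Since $\pi_k\le k/\theta$, we have $\theta\le a/2$. By (6.1) and the Cauchy–Schwarz inequality,

$$\int\lambda^2\Psi^2\,d\sigma\le\theta^2\int\Psi^2\,d\sigma.$$

Hence the set $|\lambda|>5\theta/4$ carries at most $16/25$ of the mass of $\Psi^2d\sigma$. Because $5\theta/4<a$, the remaining mass lies in $(0,5\theta/4]$. The inequality $|1-\xi|\le e^{-\xi}$ holds for $0\le\xi\le5/4$, so on this interval

$$|\Psi(\lambda)|\le\exp\big(-(\pi_k-1/\theta-k/a)\lambda\big)\le e^{5/4}e^{-\lambda/(2s)}\le C\Lambda_s(\lambda).$$

Since $\Psi(0)=1$ and $\deg\Psi\le k-1$,

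$$\|r_{k-1}\|^2\le\int\Psi^2\,d\sigma\le\frac{25}{9}\int_{(0,5\theta/4]}\Psi^2\,d\sigma\le C\|\Lambda_s(\mathcal A)b^\delta\|^2.$$

Now (6.4) gives (6.6).

**Step 5. The stopping index.** Fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)^2+\varepsilon\le\tau$, and put

$$t=\varepsilon^2t_\delta,\qquad s=\min\{1,\varepsilon^2(C_0C_1)^{-2}\}\,t,\qquad k_0=\lceil s^{-1/2}\rceil.$$

Both $t$ and $s$ are fixed multiples of $t_\delta$. There is therefore a constant $t_1>0$ such that $t_\delta\le t_1$ implies

$$t<\min\{a,1\},\qquad(1+C_0\sqrt t)e^{k_0t/a}\le1+\varepsilon,\qquad2k_0/a\le1/s.$$

Assume for now that $t_\delta\le t_1$. Since $\sqrt t\,\varphi(t)\le\varepsilon\delta$, estimate (6.3) shows for $j\le k_0$ that

$$\|r_j\|\le C_1\sqrt s\,\delta\ \Longrightarrow\ k_*\le j. \tag{6.7}$$

By (6.5) we may take $j=k_0$. Hence $k_*\le k_0\le Ct_\delta^{-1/2}$, and (6.7) holds for all $j$.

If we had $\pi_{k_*}>1/s$, then $k_*\ge1$, and (6.6) and (6.7) would give $k_*\le k_*-1$. Thus $\pi_{k_*}\le1/s$.

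**Step 6. The error.** The reciprocals of the moduli of all zeros of $\Phi_{k_*}$ sum to at most $1/s+k_0/a\le2/s$. On $[0,s]$ we therefore have $|\Phi_{k_*}(\lambda)-1|\le e^{2\lambda/s}-1$, so that $|\Phi_{k_*}|\le e^2$ and $|g_{k_*}|\le e^2/s$. The error

$$z=p_{k_*}-p^\dagger=-\Phi_{k_*}(\mathcal A)p^\dagger+g_{k_*}(\mathcal A)|\mathcal A|^{1/2}W^*h$$

consequently satisfies $\|E_sz\|\le C(\varphi(s)+\delta/\sqrt s)$.

The stopping rule gives $\|\mathcal Tz\|+\|\mathcal Az\|\le C\delta$. Since $z\perp\ker\mathcal A$, (4.3) yields

$$\|(I-E_s)z\|\le s^{-1/2}\big\||\mathcal A|^{1/2}z\big\|\le C\delta/\sqrt s.$$

As $\delta/\sqrt s$ is a constant multiple of $\varphi(t_\delta)$, we obtain $\|z\|\le C\varphi(t_\delta)$.

Finally, if $t_\delta>t_1$, multiply $\varphi$ by the constant greater than one that makes $t_\delta=t_1$. The case already treated then gives $\|z\|\le C\delta$ and $k_*\le C$. ∎

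### Proof of Theorem 6.2

Proposition 6.3, with $\varphi$ a multiple of $t^\mu$, shows that 1 implies 2. Clearly 2 implies 3.

To see that 3 implies 4, write $z=p_{k_*}-p^\dagger$ and note that

$$u_{k_*}-u^\dagger=A^{-1}\big(N(v_{k_*},u_{k_*})-B(v_{k_*}-v^\dagger)\big).$$

Together with (4.1) and $\|\mathcal Tz\|+\|\mathcal Az\|\le C\delta$, this gives $\|z\|\le C(\|v_{k_*}-v^\dagger\|+\delta)$. Since $p_{k_*}$ lies in a Krylov space, 4 follows.

Now assume 4. We construct noise that removes the small spectrum from the right-hand side. For small $t$, (4.4) gives $\|Wp\|\ge\|p\|/2$ on $\operatorname{ran}E_t$. Hence $E_tW^*$ maps $H_3$ onto $\operatorname{ran}E_t$ and has a right inverse of norm at most two.

Put $\eta=\|E_tp^\dagger\|$ and assume that $\eta>0$. By Lemma 4.3, $\|E_tW^*d\|\le\sqrt t\,\eta$. So there is an $h$ with

$$E_tW^*(d+h)=0,\qquad\|h\|\le\delta:=2\sqrt t\,\eta.$$

For $d^\delta=d+h$ we get $E_tb^\delta=0$, and $E_t$ vanishes on every $\mathcal K_k(b^\delta)$. Therefore

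$$\eta\le\operatorname{err}(2\sqrt t\,\eta)=O\big((\sqrt t\,\eta)^{2\mu/(2\mu+1)}\big).$$

Solving for $\eta$ gives $\eta=O(t^\mu)$, which is 1.

If $p^\dagger\in\mathcal X_\mu$, then 1 holds by the spectral theorem. Conversely, 1 implies $\sum_{j\ge0}4^{js}\|E_{2^{-j}}p^\dagger\|^2<\infty$ for $s<\mu$. Since $p^\dagger\perp\ker\mathcal A$, this gives $p^\dagger\in\mathcal X_s$. ∎

### Proof of Theorem 6.1

*Part (a).* Apply Proposition 6.3 with $m=1$ and

$$\varphi(t)=t+\big\|\min\{1,t/|\mathcal A|\}\,p^\dagger\big\|.$$

Since $p^\dagger\perp\ker\mathcal A$, dominated convergence gives $\varphi(t)\to0$ as $t\to0$. This proves termination and convergence.

For the iteration count we remove the isolated eigenvalues, as in [15]. By (4.1) and (4.4) there is a $t_0\in(0,a)$ such that $\|F\iota^*p\|\ge\frac12\||\mathcal A|^{1/2}p\|$ on $\operatorname{ran}E_{t_0}$. For $\delta^2<t_0$ we thus have $\|F\iota^*p\|\ge\frac\delta2\|p\|$ on $\operatorname{ran}(E_{t_0}-E_{\delta^2})$. By the min-max principle, the dimension $q$ of this space is at most the number of singular values of $F$ that are at least $\delta/2$. Hence $q=O(\ln\delta^{-1})$.

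Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $\mathcal A$ on this space, and put

$$\Psi(\lambda)=(1-\lambda^2/\ell^2)^i\prod_{l=1}^q(1-\lambda/\lambda_l).$$

Then $|\Psi|\le1$ on $(0,\delta^2]$. For $t_0\le|\lambda|\le\ell$ we have

$$|\Psi(\lambda)|\le(1-t_0^2/\ell^2)^i(1+\ell/\delta^2)^q\le\delta^2$$

with a suitable $i=O([\ln\delta^{-1}]^2)$. For $j=2i+q$ it follows that

$$\|r_j\|\le\|E_{\delta^2}b^\delta\|+\delta^2\|b^\delta\|=O(\delta^2).$$

The threshold in (6.7) is a constant multiple of $\delta^2/\varphi(t_\delta)$, and $\varphi(t_\delta)\to0$. Hence $k_*\le j$ for small $\delta$.

*Part (b).* Theorem 4.6(i) gives $p^\dagger\in\mathcal X_\mu$. Apply Proposition 6.3 with $\varphi$ a multiple of $t^\mu$, for which $t_\delta$ is a multiple of $\delta^{2/(2\mu+1)}$.

*Part (c).* Let $R$ lie outside the set $\mathcal M$ of Theorem 4.6(ii), and suppose that one of the two upper limits is finite. We may decrease $\kappa$ so that $\kappa_*<\kappa<1$. Then $\kappa=2\mu/(2\mu+1)$ with $\mu>\mu_*$. Theorem 6.2 gives $p^\dagger\in\mathcal X_s$ for $\mu_*<s<\mu$, contradicting the choice of $R$. ∎

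## 7. Conclusion

Under assumptions $\mathcal A1$–$\mathcal A4$, the Tikhonov term in (1.2) can be dropped. One run of MINRES, started from zero and stopped by (3.1), regularizes the problem, and it is order optimal on $Z_\mu$ for $\mu\le3/2$ and for $\mu<\mu_*$. The proof uses the gap in the negative spectrum and the fact that the noise enters through $|\mathcal A_0|^{1/2}$.

Keeping the state equation as a constraint does limit the accuracy. For each nonzero solution and a generic preconditioner of the multiplier block, the worst-case Hölder exponent of any Krylov approximation of $p^\dagger$ is at most $\kappa_*\in[3/4,4/5]$. We have not determined whether particular multigrid preconditioners behave generically in this sense. Random noise and rounding errors also remain to be studied.

## Appendix A. Operator ranges

We use two classical results.

*Douglas' lemma* [3]. For bounded operators $S_1,S_2$ with the same target space, the following are equivalent:

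- $\operatorname{ran}S_1\subset\operatorname{ran}S_2$;
- $\|S_1^*y\|\le\beta\|S_2^*y\|$ for some $\beta$ and all $y$;
- $S_1=S_2V$ for some bounded $V$.

*The Heinz–Kato inequality* [10]. Let $S_1,S_2$ be bounded, self-adjoint, and nonnegative, and let $V$ be bounded. If $\|S_1V^*y\|\le\beta\|S_2y\|$ for all $y$, then

$$\|S_1^\theta V^*y\|\le\beta^\theta\|V\|^{1-\theta}\|S_2^\theta y\|,\qquad0<\theta\le1.$$

Together they give the interpolation property used above:

$$V\operatorname{ran}S_1\subset\operatorname{ran}S_2\ \Longrightarrow\ V\operatorname{ran}S_1^\theta\subset\operatorname{ran}S_2^\theta,\qquad0<\theta\le1.$$

## Appendix B. A comparison polynomial

Given integers $k,n\ge1$, we construct a polynomial $\Psi$ of degree at most $k$ with $\Psi(0)=1$ and

$$|\Psi(\lambda)|\le C\min\{1,(k^2|\lambda|)^{-n}\}\qquad\text{on }\operatorname{sp}(\mathcal A),$$

where $C$ also depends on $n$.

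By Lemma 4.2, the quadratic

$$\zeta(\lambda)=\frac{\lambda(\lambda+a/2)}{\ell(\ell+a/2)}$$

satisfies $c|\lambda|\le\zeta(\lambda)\le1$ on the spectrum. The formula

$$\psi_j(\sin^2\vartheta)=\frac{\sin((2j+1)\vartheta)}{(2j+1)\sin\vartheta}$$

defines a polynomial of degree $j$ with $\psi_j(0)=1$ and $\psi_j(\zeta)^2\le\min\{1,(2j+1)^{-2}\zeta^{-1}\}$ on $(0,1]$. Take $j=\lfloor k/(4n)\rfloor$ and $\Psi=(\psi_j\circ\zeta)^{2n}$. The degree is $4nj\le k$, and the bound follows from $2j+1\ge k/(4n)$.
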